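# Finite Samples from Normalized Random Measures: Exact Representation and Identification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The class $\mathcal C$ of Trippa & Favaro is dense among the homogeneous normalized random measures with independent increments (NRMIs). We study when this approximation can be made exact. Suppose that the Laplace exponent of a homogeneous NRMI satisfies no algebraic differential equation and that the support of its Lévy measure has a limit point in $(0,\infty)$. Then, for every $n$, its partition law for $n$ observations is exactly that of a prior in $\mathcal C$, and so is every nearby exchangeable partition law. If instead the exponent satisfies such an equation, the law of one sufficiently large sample confines all competing homogeneous NRMIs to the solutions of a single differential equation. Several standard priors are then determined, among homogeneous NRMIs, by the law of a finite sample. Four observations are necessary and sufficient for the Dirichlet process, eight suffice for the normalized generalized Gamma process, and $4(\gamma+1)$ suffice for a prior of degree $\gamma$ in $\mathcal C$. Finally, under a mild growth condition, the marginal laws of the number of species determine a homogeneous NRMI. Their expectations do not, even for the normalized stable process.

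*Key words:* Bayesian non-parametrics, differential transcendence, Dirichlet process, exchangeable partitions, identifiability, normalized random measures with independent increments, species sampling problems

## 1. Introduction

Ferguson (1973) showed that the Dirichlet process is a Gamma random measure divided by its total mass. Regazzini *et al.* (2003) applied the same operation to general completely random measures (CRMs) and obtained the normalized random measures with independent increments (NRMIs), whose posterior calculus was developed by James *et al.* (2009). A recent review is Lijoi *et al.* (2026). This article concerns homogeneous NRMIs, which are indexed by a base distribution and by a Lévy measure $\rho$ on $(0,\infty)$.

In species sampling problems a random probability measure $\tilde p$ describes the composition of a population, and the observations follow the model

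$$X_i\mid\tilde p\ \stackrel{\text{i.i.d.}}{\sim}\ \tilde p,\qquad i\ge1. \tag{1}$$

Under a Gibbs-type prior (Gnedin & Pitman, 2005a; De Blasi *et al.*, 2015), the probability of discovering a new species depends only on the sample size $n$ and on the number $K_n$ of observed species. Trippa & Favaro (2012) looked for tractable priors under which it also depends on the frequencies. They introduced the class $\mathcal C$, given by the Lévy measures

$$\rho(ds)=\sum_{i=0}^{\gamma}\beta_i e^{-\tau s}s^{i-1}\,ds,\qquad \tau>0,\quad \beta_0>0,\quad \beta_1,\dots,\beta_\gamma\ge0. \tag{2}$$

We absorb the total mass of their base measure into the $\beta_i$, and we call the largest $i$ with $\beta_i>0$ the degree. They proved that $\mathcal C$ is dense among homogeneous NRMIs and gave an exact sampler for its predictive distributions.

Predictions that involve at most $n$ observations, past and future together, depend on $\rho$ only through the law of the partition generated by $X_1,\dots,X_n$. This law is a point of a simplex of dimension $\pi(n)-1$, where $\pi(n)$ is the number of partitions of the integer $n$. Three questions arise. How much of this simplex do NRMIs fill? When does a prior in $\mathcal C$ reproduce the point of a given NRMI without error? Can this finite-dimensional point determine the infinite-dimensional parameter $\rho$?

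We show that the answers are governed by whether the Laplace exponent $\psi$ of $\rho$ is *differentially algebraic*, that is, whether a non-zero polynomial in $u,\psi(u),\psi'(u),\dots$ vanishes identically.

Suppose that it is not, and that the support of $\rho$ has a limit point in $(0,\infty)$. Then $\mathcal C$ reproduces exactly the partition law at each sample size, together with a whole neighbourhood of it (theorem 2). Hence $\mathcal C$ has all the $\pi(n)-1$ degrees of freedom allowed by exchangeability, while Gibbs-type priors have at most $n$.

Suppose instead that $\psi$ is differentially algebraic. Then, for large $n$, its partition law lies on the boundary of the set of NRMI laws, and it imposes a differential equation on every homogeneous NRMI that shares it. We deduce that the Dirichlet process, the normalized generalized Gamma process, the generalized Dirichlet process and all priors in $\mathcal C$ are each determined, among homogeneous NRMIs, by the law of one finite sample (theorem 3).

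We also ask what is determined by the number of species, which is commonly used to elicit these priors (Lijoi *et al.*, 2007). Under a mild growth condition on $\psi$, the marginal laws of $K_1,K_2,\dots$ determine $\rho$ up to scale. Their expectations do not: each normalized stable process shares them with a continuum of other homogeneous NRMIs.

The closest earlier results characterize, within the homogeneous NRMIs, the Dirichlet process by conjugacy (James *et al.*, 2006) and the normalized generalized Gamma process by the Gibbs property (Cerquetti, 2008; Lijoi *et al.*, 2008). Their hypotheses concern the entire posterior law, or partitions of every size. Ours reduce to one equation between three probabilities, for four and eight observations respectively.

Two of our ideas come from the theory of graph limits. The first is to force an infinite-dimensional object by a vanishing sum of squares, and to exclude forcing by a first variation (Chung *et al.*, 1989; Lovász & Szegedy, 2011). The second is to ask whether sampling probabilities fill a set with non-empty interior (Erdős *et al.*, 1979). Our counterexample on expectations uses a log-periodic perturbation placed at a zero of a Mellin transform, as Jacobsen *et al.* (2009) do for linear filters. In our setting the transform depends on the perturbation, which has to create that zero itself.

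Section 2 collects the necessary facts on NRMIs. Section 3 deals with samples of a fixed size and section 4 with the number of species. The proofs are in the Appendix.

## 2. Homogeneous NRMIs

Fix a non-atomic probability measure $\alpha_0$ on a Polish space $\mathbb X$. Let $\mathcal R$ be the set of measures $\rho$ on $(0,\infty)$ with infinite total mass and $\int\min(s,1)\rho(ds)<\infty$. For $\rho\in\mathcal R$, let $\tilde\mu$ be the CRM with Lévy intensity $\rho(ds)\alpha_0(dx)$, without drift or fixed atoms. Then

$$\mathbb E\big[e^{-u\tilde\mu(B)}\big]=e^{-\alpha_0(B)\psi(u)},\qquad \psi(u)=\int_0^\infty(1-e^{-us})\rho(ds).$$

The function $\psi$ is analytic on $(0,\infty)$ and increases strictly from $0$ to $\infty$. We put $T=\tilde\mu(\mathbb X)$ and $\tilde p=\tilde\mu/T$. From now on, *NRMI always means a random probability measure of this form*.

Define

$$\kappa_m(u)=\int_0^\infty(us)^me^{-us}\rho(ds)=(-1)^{m-1}u^m\psi^{(m)}(u),\qquad m\ge1,$$

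and write $\kappa=(\kappa_1,\kappa_2,\dots)$. With $D=u\,d/du$,

$$D\psi=\kappa_1,\qquad D\kappa_m=m\kappa_m-\kappa_{m+1},\qquad \sum_{m\ge1}\frac{\kappa_m}{m!}=\psi. \tag{3}$$

In particular $0<\kappa_m\le m!\,\psi$, so $\kappa_m(u)\to0$ as $u\to0$.

Let $p(n_1,\dots,n_k)$ be the probability, under (1), that the ties among $X_1,\dots,X_n$ produce a specified partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$. This is the exchangeable partition probability function (EPPF).

**Theorem 1.** (Cf. Pitman, 2003; James *et al.*, 2009.) *For $\rho\in\mathcal R$ and $n=n_1+\dots+n_k$,*

$$p(n_1,\dots,n_k)=\frac1{\Gamma(n)}\int_0^\infty\prod_{j=1}^k\kappa_{n_j}(u)\,e^{-\psi(u)}\frac{du}u. \tag{4}$$

We write $p^{(n)}_\rho$ for the array of these numbers, indexed by the partitions $\mathbf n$ of the integer $n$. It determines the law of $(X_1,\dots,X_n)$ and belongs to the simplex

$$\Delta_n=\Big\{q\ge0:\ \sum_{\mathbf n}c_{\mathbf n}\,q(\mathbf n)=1\Big\},$$

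where $c_{\mathbf n}$ counts the set partitions with block sizes $\mathbf n$. Neighbourhoods and interiors are relative to $\Delta_n$. We put $\mathcal N_n=\{p_\rho^{(n)}:\rho\in\mathcal R\}$. An array at level $n$ is extended linearly to lower levels by the addition rule

$$q(n_1,\dots,n_k)=q(n_1,\dots,n_k,1)+\sum_{j=1}^kq(n_1,\dots,n_j+1,\dots,n_k). \tag{5}$$

Quantities attached to a second Lévy measure $\bar\rho$ carry a bar. We call $\rho$ and $\bar\rho$ *equivalent* if $\bar\psi(u)=\psi(cu)$ for some $c>0$. Equivalent measures define the same prior, because normalization removes the scale. The next proposition gives the converse.

**Proposition 1.** *If $\rho,\bar\rho\in\mathcal R$ and $p^{(n)}_\rho=p^{(n)}_{\bar\rho}$ for every $n$, then $\rho$ and $\bar\rho$ are equivalent.*

**Definition 1.** An NRMI with Lévy measure $\rho$ is *$n$-determined* if every $\bar\rho\in\mathcal R$ with $p^{(n)}_{\bar\rho}=p^{(n)}_\rho$ is equivalent to $\rho$.

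## 3. Samples of a fixed size

Consider real polynomials in the variables $x_1,x_2,\dots$. The *weight* of $x_{n_1}\cdots x_{n_k}$ is $n_1+\dots+n_k$, and the weight of a polynomial is the largest weight of its monomials. Let $\mathcal P_n$ be the space of polynomials of weight at most $n$ without constant term. By (4) and (5), to each $G\in\mathcal P_n$ there corresponds a linear functional $\ell_G$, not depending on $\rho$, such that

$$\ell_G\big(p^{(n)}_\rho\big)=\int_0^\infty G(\kappa(u))\,e^{-\psi(u)}\frac{du}u. \tag{6}$$

The integral converges absolutely. Every linear functional of arrays at level $n$ is of the form $\ell_G$.

**Definition 2.** A *relation* of $\rho$ is a non-zero polynomial $F$ such that $F(\kappa(u))=0$ for all $u>0$. We denote by $w(\rho)$ the least weight of a relation, with $w(\rho)=\infty$ if there is none.

A relation has no constant term, as one sees by letting $u\to0$. Moreover, $w(\rho)<\infty$ if and only if $\psi$ is differentially algebraic. Indeed, a relation is an algebraic differential equation for $\psi$. Conversely, if $\psi$ is differentially algebraic, the field generated by $u,\psi,\psi',\dots$ has finite transcendence degree (see Rubel, 1989), so the $\kappa_m$ are algebraically dependent.

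The Dirichlet process with total mass $\theta$ has the relation $x_1^2-\theta x_2$. The normalized generalized Gamma process has $\rho(ds)\propto s^{-1-\sigma}e^{-\tau s}ds$, where $0\le\sigma<1$, $\tau\ge0$ and $(\sigma,\tau)\ne(0,0)$. It has the relation $(1-\sigma)x_1x_3-(2-\sigma)x_2^2$. In contrast, for

$$\rho_*(ds)=\frac{ds}{e^s-1},\qquad \psi_*(u)=\frac{\Gamma'(1+u)}{\Gamma(1+u)}-\Gamma'(1), \tag{7}$$

one has $w(\rho_*)=\infty$, because the Gamma function satisfies no algebraic differential equation (Hölder, 1887). Differentially algebraic functions form a vector space. Therefore, if $w(\rho)<\infty$, then $w(\rho+\varepsilon\rho_*)=\infty$ for every $\varepsilon>0$.

### 3.1. Exact representation by the class $\mathcal C$

The main theorem shows that $w(\rho)$ locates, within a factor of two, the sample size at which the partition law ceases to be an interior point of $\mathcal N_n$.

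**Theorem 2.** *Let $\rho\in\mathcal R$ and $n\ge2$.*

(i) *Suppose that $n<w(\rho)$ and that the support of $\rho$ has a limit point in $(0,\infty)$. For each $\theta>0$ there is a neighbourhood of $p^{(n)}_\rho$ in $\Delta_n$ every point of which is the partition law of a prior in $\mathcal C$ with $\beta_0=\theta$. In particular, uncountably many distinct priors in $\mathcal C$ give $(X_1,\dots,X_n)$ the same law as $\rho$ does.*

(ii) *Suppose that $n\ge2w(\rho)$. If $\bar\rho\in\mathcal R$ and $p^{(n)}_{\bar\rho}=p^{(n)}_\rho$, then every relation of $\rho$ of weight at most $n/2$ is a relation of $\bar\rho$. Moreover, $p^{(n)}_\rho$ is not an interior point of $\mathcal N_n$.*

The support condition holds whenever $\rho$ has a density. Combining the two parts gives a probabilistic characterization of the exponents that are not differentially algebraic.

**Corollary 1.** *Suppose that the support of $\rho\in\mathcal R$ has a limit point in $(0,\infty)$. The following statements are equivalent.*

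(a) *The exponent $\psi$ satisfies no algebraic differential equation.*

(b) *For every $n\ge2$, $p_\rho^{(n)}$ is an interior point of $\mathcal N_n$.*

(c) *For every $n\ge2$, $p_\rho^{(n)}$ is an interior point of the set of partition laws generated by $\mathcal C$.*

Theorem 2 also measures how freely predictions under $\mathcal C$ can depend on the frequencies. Given a sample with frequencies $\mathbf n=(n_1,\dots,n_k)$, the probability of discovering a new species is $p(\mathbf n,1)/p(\mathbf n)$. These $\pi(n)$ probabilities can be varied independently of one another.

**Corollary 2.** *For every $n\ge1$ there is a non-empty open subset of $(0,1)^{\pi(n)}$ each point of which is the array of discovery probabilities, after $n$ observations, of some prior in $\mathcal C$.*

Exact representation requires a high degree.

**Proposition 2.** *Let $n\ge2$ and $m=\lfloor n/2\rfloor<w(\rho)$. A prior in $\mathcal C$ with partition law $p^{(n)}_\rho$ has degree at least $(\pi(m)-1)/m$.*

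*Remark 1.* Under the hypotheses of theorem 2(i), run the sampler of Trippa & Favaro (2012) on a suitable prior in $\mathcal C$. It then draws exactly from the predictive distributions of $\rho$, for all data and up to the horizon $n$. This is a structural statement. Our proof finds that prior by a fixed point argument, and when $w(\rho)=\infty$ proposition 2 makes its degree at least $e^{c\sqrt n}$ for some $c>0$ and all large $n$.

### 3.2. Priors determined by a finite sample

Theorem 2(ii) reduces identification to the study of an ordinary differential equation. The next theorem carries this out for the priors most often used in species sampling. The competing measure in definition 1 is an arbitrary element of $\mathcal R$ and need not have a density or moments.

**Theorem 3.**

(i) *Every NRMI satisfies*

$$p(2,1,1)^2\le p(2,2)\,p(1,1,1,1), \tag{8}$$

*with equality if and only if it is a Dirichlet process. Every Dirichlet process is $4$-determined and is not $3$-determined.*

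(ii) *Every NRMI satisfies*

$$p(3,2,2,1)^2\le p(3,3,1,1)\,p(2,2,2,2), \tag{9}$$

*with equality if and only if it is a normalized generalized Gamma process. Every such process is $8$-determined.*

(iii) *Every prior of degree $\gamma$ in $\mathcal C$ is $4(\gamma+1)$-determined.*

(iv) *If $\rho$ has a relation involving only $x_1$ and $x_2$, the NRMI is $n$-determined for some $n$. This holds whenever $\psi'$ is an algebraic function.*

Part (iv) covers the generalized Dirichlet process (Lijoi *et al.*, 2005), for which $\psi'$ is rational.

The three partitions in (9) all have four blocks. Hence equality holds whenever the EPPF at level eight has the Gibbs form $V_k\prod_jW_{n_j}$. Thus the Gibbs property at this one sample size already forces an NRMI to be a normalized generalized Gamma process.

Part (ii) also shows a limit of the denseness of $\mathcal C$. A normalized generalized Gamma process with $\sigma>0$ can be approximated by priors in $\mathcal C$, but none of them has the same law for eight observations.

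## 4. The number of species

The laws of $K_3$ and $K_4$ determine $p^{(4)}_\rho$. Indeed, the law of $K_4$ gives $p(4)$, $4p(3,1)+3p(2,2)$, $p(2,1,1)$ and $p(1,1,1,1)$, while $\mathbb P(K_3=1)=p(4)+p(3,1)$. By theorem 3(i), these two laws identify a Dirichlet process among all NRMIs.

For the priors in corollary 1(a), no finite number of such laws is enough. The next proposition shows that the whole sequence of marginal laws is enough under a mild condition. No information on frequencies or on joint laws is needed.

**Proposition 3.** *Let $\rho\in\mathcal R$ satisfy*

$$\int_1^\infty e^{-\psi(u)}\frac{du}u<\infty. \tag{10}$$

*If $\bar\rho\in\mathcal R$ gives $K_n$ the same law as $\rho$ does for every $n$, then $\bar\rho$ is equivalent to $\rho$.*

Condition (10) holds as soon as $\psi(u)\ge(1+\varepsilon)\log\log u$ for some $\varepsilon>0$ and all large $u$. It therefore holds for $\mathcal C$ and for all the examples above. For these priors, the dependence of predictions on the frequencies cannot be changed, within the NRMIs, without changing the prior law of some $K_n$.

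Knowing $\mathbb E[K_n]$ for all $n$ is equivalent to knowing the structural distribution, that is, the law of the mass $\tilde p(\{X_1\})$ of the first observed species. This distribution determines a regenerative composition structure (Gnedin & Pitman, 2005b). It does not determine an NRMI.

**Proposition 4.** *Let $0<\sigma<1$. For every sufficiently large $\omega$ there are $\varepsilon\in(0,1)$ and $\varphi\in\mathbb R$ such that the NRMI with*

$$\rho(ds)=\frac{\sigma}{\Gamma(1-\sigma)}\,s^{-1-\sigma}\{1+\varepsilon\cos(\omega\log s+\varphi)\}\,ds \tag{11}$$

*has the same structural distribution, $\mathrm{Beta}(1-\sigma,\sigma)$, as the normalized $\sigma$-stable process. In particular,*

$$\mathbb E[K_n]=\frac{\Gamma(n+\sigma)}{\Gamma(1+\sigma)\Gamma(n)},\qquad n\ge1.$$

*These priors differ from one another and from the normalized stable process.*

*Remark 2.* The stable process has the relation $x_2-(1-\sigma)x_1$, whose only solutions are $\psi(u)=cu^\sigma$. It is therefore $4$-determined. Since $p^{(3)}_\rho$ depends only on the structural distribution, proposition 4 shows that it is not $3$-determined.

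We leave two questions open. We do not know whether every NRMI with a differentially algebraic exponent is $n$-determined for some $n$. Nor do we know whether $\mathbb E[K_n]$, $n\ge1$, determines the Dirichlet process among NRMIs.

## Appendix

### A.1. Continuity and identifiability

Let $Y$ be a unit exponential random variable, independent of $\tilde\mu$, divided by $T$. Then $\mathbb P(Y>u)=e^{-\psi(u)}$. Hence $Y$ has density $\kappa_1(u)e^{-\psi(u)}/u$, and $\psi(Y)$ is a unit exponential variable.

**Lemma 1.** *If $\rho_r,\rho\in\mathcal R$ and $\psi_r\to\psi$ pointwise, then $p^{(n)}_{\rho_r}\to p^{(n)}_\rho$.*

*Proof.* A Laplace exponent and its successive derivatives are alternately concave and convex. Pointwise convergence therefore passes from each derivative to the next. Fatou's lemma in (4) gives $\liminf_r p^{(n)}_{\rho_r}\ge p^{(n)}_\rho$ in every coordinate. All these arrays lie in $\Delta_n$, so they converge. ∎

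Put $\lambda(y)=\kappa_1(e^y)$. This function is positive and analytic, and it tends to zero as $y\to-\infty$. It is thus non-constant and its critical points are isolated. On each of the countably many complementary intervals, $\lambda'=g(\lambda)$ for an analytic function $g$ defined on the image of that interval. We call these functions the *branches* of $\rho$. By (3), $\lambda'(y)=\kappa_1(e^y)-\kappa_2(e^y)$.

**Lemma 2.** *If a branch of $\rho$ and a branch of $\bar\rho$ agree at uncountably many points, then $\rho$ and $\bar\rho$ are equivalent.*

*Proof.* By analyticity the branches agree on an interval. Uniqueness for the equation $\lambda'=g(\lambda)$ gives $\bar\lambda(y)=\lambda(y+c)$ on an interval, for some $c$, and hence on $\mathbb R$. Since $\psi(u)=\int_{-\infty}^{\log u}\lambda(y)\,dy$, we obtain $\bar\psi(u)=\psi(e^cu)$. ∎

*Proof of proposition 1.* By (6) with $G=x_1^{i+1}x_2^j$, the EPPF determines all moments $\mathbb E[\kappa_1(Y)^i\kappa_2(Y)^j]$. Both variables are bounded by $2\psi(Y)$, so they have exponential moments and their joint law is determined.

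Thus $(\lambda(\log Y),\lambda'(\log Y))$ has the same law under $\rho$ and $\bar\rho$. This law has no atoms, because the level sets of $\lambda$ are countable. It is carried by the graphs of the branches of $\rho$, and also by those of $\bar\rho$. Some pair of graphs, one of each kind, must therefore meet in a set of positive probability. Such a set is uncountable, and lemma 2 applies. ∎

### A.2. The first variation of the EPPF

Write $\partial_m=\partial/\partial x_m$ and define, for a polynomial $F$,

$$\nabla F=\sum_{m\ge1}(mx_m-x_{m+1})\,\partial_mF-x_1F.$$

By (3), $D\{F(\kappa)e^{-\psi}\}=(\nabla F)(\kappa)e^{-\psi}$. The operator $\nabla$ raises the weight by at most one, and $\nabla F$ has no constant term. For $G\in\mathcal P_n$ put

$$G^*=-G-\sum_{m\ge1}\nabla(1+\nabla)\cdots(m-1+\nabla)\,\partial_mG. \tag{12}$$

Since $\partial_m$ lowers the weight by at least $m$, we have $G^*\in\mathcal P_n$.

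For a finite signed measure $\eta$ on $(0,\infty)$, define $\psi^\eta$ and $\kappa_m^\eta$ by putting $\eta$ in place of $\rho$. We use the integral in (6) to define $\ell_G(p^{(n)}_{\rho+\eta})$ even when $\rho+\eta$ is not positive.

**Lemma 3.** *Let $\rho\in\mathcal R$ and $G\in\mathcal P_n$. The map $\eta\mapsto\ell_G(p^{(n)}_{\rho+\eta})$ is smooth on every finite-dimensional space of finite signed measures, and*

$$\frac d{dt}\,\ell_G\big(p^{(n)}_{\rho+t\eta}\big)\Big|_{t=0}=\int_0^\infty H(s)\,\eta(ds),\qquad H(s)=\int_0^\infty(1-e^{-us})\,G^*(\kappa(u))\,e^{-\psi(u)}\frac{du}u. \tag{13}$$

*Proof.* The functions $\psi^\eta$ and $\kappa_m^\eta$ are bounded and vanish as $u\to0$. Also $\int|\kappa^\eta_m|\,du/u\le\Gamma(m)|\eta|((0,\infty))$. By (3), for every polynomial $F$ the function $F(\kappa)e^{-\psi}$ is bounded and vanishes as $u\to\infty$. It is integrable with respect to $du/u$ if $F$ has no constant term.

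These bounds justify differentiation of all orders under the integral sign. The derivative in (13) equals

$$\int_0^\infty\Big\{\sum_m\kappa_m^\eta\,(\partial_mG)(\kappa)-\psi^\eta\,G(\kappa)\Big\}e^{-\psi}\frac{du}u.$$

By the first two identities in (3), $\kappa^\eta_m=(m-1-D)\cdots(1-D)D\psi^\eta$. Integrate the $m$th term by parts $m$ times. The boundary terms vanish by the same bounds, and the result is $\int\psi^\eta\,G^*(\kappa)e^{-\psi}\,du/u$. Fubini's theorem gives (13). ∎

**Lemma 4.** *If $G\in\mathcal P_n$ and $G^*$ is the zero polynomial, then $\ell_G$ is constant on $\Delta_n$.*

*Proof.* Fix $\rho\in\mathcal R$ and put

$$\ell(q)=\ell_G(q)-\ell_G\big(p_\rho^{(n)}\big)\sum_{\mathbf n}c_{\mathbf n}q(\mathbf n).$$

Let $\eta$ be a finite positive measure. Applying lemma 3 at each point $\rho+t\eta$, $0\le t\le1$, shows that $\ell(p^{(n)}_{\rho+\eta})=0$.

Take $\eta=\sum_{j=1}^nt_j\delta_{s_j}$ with $t_j,s_j>0$. The CRM of $\rho+\eta$ is obtained from that of $\rho$ by adding independent Poisson numbers of jumps of sizes $s_1,\dots,s_n$. Hence

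$$e^{t_1+\dots+t_n}\,p^{(n)}_{\rho+\eta}=\sum_{k_1,\dots,k_n\ge0}\ \prod_{j=1}^n\frac{t_j^{k_j}}{k_j!}\ q_{k_1,\dots,k_n},$$

where $q_{k_1,\dots,k_n}\in\Delta_n$ is the partition law given that $k_j$ jumps of size $s_j$ are added. Comparing coefficients gives $\ell(q_{1,\dots,1})=0$.

Now replace each $s_j$ by $Ms_j$ and let $M\to\infty$. The probability that an observation falls outside the added jumps tends to zero. Therefore $\ell$ vanishes at the array

$$q(n_1,\dots,n_k)=(s_1+\dots+s_n)^{-n}\sum_{i_1,\dots,i_k\text{ distinct}}s_{i_1}^{n_1}\cdots s_{i_k}^{n_k}.$$

The sums are positive multiples of the monomial symmetric polynomials of degree $n$ in $n$ variables, which are linearly independent. Since the $s_j$ are arbitrary, $\ell=0$. ∎

Let $\mathcal H$ be the space of bounded measurable functions with compact support in $(0,\infty)$. For $h\in\mathcal H$, let $\dot p[h]$ be the derivative of $p^{(n)}_{(1+th)\rho}$ at $t=0$. It belongs to the tangent space $\{q:\sum_{\mathbf n}c_{\mathbf n}q(\mathbf n)=0\}$ of $\Delta_n$. We say that $\rho$ has *full rank at level $n$* if these vectors span that space. This fails exactly when some linear functional, non-constant on $\Delta_n$, vanishes at all of them.

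**Lemma 5.** *Suppose that the support of $\rho$ has a limit point in $(0,\infty)$. If $G\in\mathcal P_n$ and $\ell_G(\dot p[h])=0$ for all $h\in\mathcal H$, then $G^*(\kappa(u))=0$ for all $u>0$.*

*Proof.* By (13), $H=0$ almost everywhere with respect to $\rho$, and hence on the support of $\rho$ by continuity. The signed measure $G^*(\kappa)e^{-\psi}\,du/u$ is finite, so $H$ is analytic on $(0,\infty)$. Thus $H$ vanishes identically.

The Laplace transform of this measure is then constant. It tends to zero at infinity, so it is zero. The measure therefore vanishes, and so does its continuous density. ∎

### A.3. Covering a neighbourhood by the class $\mathcal C$

**Lemma 6.** *Let $\rho$ have full rank at level $n\ge2$, and let $\theta>0$. Then every point of some neighbourhood of $p^{(n)}_\rho$ is the partition law of a prior in $\mathcal C$ with $\beta_0=\theta$.*

*Proof.* Let $d=\pi(n)-1$. Choose $h_1,\dots,h_d\in\mathcal H$ such that the $\dot p[h_j]$ form a basis of the tangent space. Put

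$$\rho_t=\Big(1+\sum_{j=1}^dt_jh_j\Big)\rho,\qquad \Phi(t)=p^{(n)}_{\rho_t}.$$

By the inverse function theorem, $\Phi$ maps a small closed ball $B$ about $0\in\mathbb R^d$ homeomorphically onto a neighbourhood of $q_0=p_\rho^{(n)}$. We may assume that $\rho/2\le\rho_t\le2\rho$ for $t\in B$. Write $\psi_t$ and $\kappa_{i,t}$ for the functions attached to $\rho_t$.

For each integer $r\ge1$, use (3) to choose $\gamma_r$ with $\sum_{i>\gamma_r}\kappa_i(r)/i!\le1/r$. Define

$$\rho_{t,r}(ds)=e^{-rs}\Big\{\frac\theta s+\sum_{i=1}^{\gamma_r}\frac{\kappa_{i,t}(r)\,r^i}{i!\,\Gamma(i)}\,s^{i-1}\Big\}ds.$$

This measure has the form (2) with $\beta_0=\theta$. Its Laplace exponent is

$$\psi_{t,r}(u)=\theta\log\Big(1+\frac ur\Big)+\sum_{i=1}^{\gamma_r}\frac{\kappa_{i,t}(r)}{i!}\Big\{1-\Big(\frac r{r+u}\Big)^i\Big\}.$$

If the sum is extended to all $i\ge1$, it equals $\psi_t(ru/(r+u))$, as one sees by summing the exponential series under the integral. Consequently,

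$$\Big|\psi_{t,r}(u)-\psi_t\Big(\frac{ru}{r+u}\Big)\Big|\le\frac{\theta u+2}r.$$

Let $\Phi_r(t)=p^{(n)}_{\rho_{t,r}}$. By lemma 1, each $\Phi_r$ is continuous, and $\Phi_r(t_r)\to\Phi(t)$ whenever $t_r\to t$ in $B$. Since $B$ is compact, $\Phi_r\to\Phi$ uniformly on $B$.

In the affine hull of $\Delta_n$, take a closed ball $B'\subset\Phi(B)$ with centre $q_0$ and radius $2\delta>0$. Fix $r$ with $\sup_B|\Phi_r-\Phi|\le\delta$. If $q\in\Delta_n$ and $|q-q_0|\le\delta$, the continuous map

$$x\longmapsto q+x-\Phi_r(\Phi^{-1}(x))$$

sends $B'$ into itself. By Brouwer's theorem it has a fixed point $x$. Then $\Phi_r(t)=q$ for $t=\Phi^{-1}(x)$. ∎

### A.4. Proofs for section 3.1

*Proof of theorem 2.* (i) Suppose that $\ell_G$, with $G\in\mathcal P_n$, vanishes at every $\dot p[h]$. By lemma 5, $G^*(\kappa)\equiv0$. The weight of $G^*$ is at most $n<w(\rho)$, so $G^*$ is the zero polynomial. By lemma 4, $\ell_G$ is constant on $\Delta_n$. Hence $\rho$ has full rank and lemma 6 applies.

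In the class $\mathcal C$ one has $\beta_0=\lim_{u\to\infty}\psi(u)/\log u$, which is invariant under equivalence. By proposition 1, different values of $\theta$ give different priors.

(ii) Let $F$ be a relation of $\rho$ of weight at most $n/2$. Then $F^2\in\mathcal P_n$, and (6) gives

$$\int_0^\infty F(\bar\kappa(u))^2e^{-\bar\psi(u)}\frac{du}u=\ell_{F^2}\big(p^{(n)}_{\bar\rho}\big)=\ell_{F^2}\big(p^{(n)}_\rho\big)=0.$$

Thus $F(\bar\kappa)\equiv0$.

The functional $\ell_{F^2}$ is non-negative on $\mathcal N_n$ and zero at $p^{(n)}_\rho$. It is positive at $p^{(n)}_{\rho_*}$, with $\rho_*$ as in (7), so it is not constant on $\Delta_n$. All coordinates of $p_\rho^{(n)}$ are positive. Hence every neighbourhood of this point contains elements of $\Delta_n$ at which $\ell_{F^2}<0$, and these lie outside $\mathcal N_n$. ∎

*Proof of corollary 1.* Theorem 2(i) shows that (a) implies (c), and (c) plainly implies (b). Theorem 2(ii) shows that (b) implies (a). ∎

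*Proof of corollary 2.* Let $p=p^{(n+1)}_{\rho_*}$, and let $f_0$ be its array of discovery probabilities after $n$ observations. Given $f\in(0,1)^{\pi(n)}$, define an array $q_f$ at level $n+1$ by induction on the number of parts. Put $q_f=p$ on partitions with no part equal to one. On the others put

$$q_f(n_1,\dots,n_k,1)=\frac{f(n_1,\dots,n_k)}{1-f(n_1,\dots,n_k)}\sum_{j=1}^kq_f(n_1,\dots,n_j+1,\dots,n_k).$$

Normalize $q_f$ so that it lies in $\Delta_{n+1}$. By (5), its discovery probabilities are $f$. It depends continuously on $f$ and equals $p$ at $f=f_0$. Theorem 2(i) therefore covers $q_f$ for all $f$ near $f_0$. ∎

*Proof of proposition 2.* Let $\bar\rho$ be of the form (2) and put $z=u/(\tau+u)$. Then

$$\bar\kappa_j(u)=z^j\sum_{i=0}^\gamma\beta_i\tau^{-i}\,\Gamma(i+j)\,(1-z)^i. \tag{14}$$

Each of the $\pi(m)$ monomials of weight $m$, evaluated at $\bar\kappa$, is thus $z^m$ times a polynomial in $z$ of degree at most $\gamma m$. If $\pi(m)>\gamma m+1$, these functions are linearly dependent, and $\bar\rho$ has a relation of weight $m$. Apply theorem 2(ii) with the roles of the two measures exchanged. It gives $w(\rho)\le m$, a contradiction. ∎

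### A.5. Proof of theorem 3

(i) By (4), inequality (8) is the Cauchy–Schwarz inequality for $\kappa_2$ and $\kappa_1^2$ in $L^2(e^{-\psi}du/u)$. Equality means that $\kappa_1^2=\theta\kappa_2$ for some $\theta>0$, that is, $(1/\psi')'=1/\theta$. Hence $\psi'(u)=\theta/(u+\tau)$, where $\tau>0$ because $\psi'$ is positive and integrable at the origin. This is the Dirichlet process. Its parameter is fixed by $p(2)=1/(1+\theta)$, so it is $4$-determined.

At level three, every linear functional is a combination of $q(1)$, $q(1,1)$ and $q(1,1,1)$. It thus equals $\ell_G$ for some $G=b_1x_1+b_2x_1^2+b_3x_1^3$. From (12),

$$x_1^*=0,\qquad (x_1^2)^*=x_1^2-2(x_1-x_2),\qquad (x_1^3)^*=2x_1^3-6x_1(x_1-x_2).$$

For the Dirichlet process $\kappa_2=\kappa_1^2/\theta$, so

$$G^*(\kappa)=b_2\big\{(1+2/\theta)\kappa_1^2-2\kappa_1\big\}+b_3\big\{(2+6/\theta)\kappa_1^3-6\kappa_1^2\big\}.$$

This vanishes identically only if $b_2=b_3=0$, in which case $\ell_G$ is constant on $\Delta_3$. By lemma 5 the Dirichlet process has full rank at level three. Lemma 6, with a value of $\beta_0$ other than $\theta$, shows that it is not $3$-determined.

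(ii) Inequality (9) is the Cauchy–Schwarz inequality for $\kappa_1\kappa_3$ and $\kappa_2^2$. Equality means that $\kappa_1\kappa_3=c\kappa_2^2$, where necessarily $c=p(3,2,2,1)/p(2,2,2,2)$. As noted in section 3, generalized Gamma measures satisfy such a relation.

Conversely, suppose that it holds. Since $\rho$ is not concentrated at one point, $\kappa_2^2<\kappa_1\kappa_3$, so $c>1$. The relation reads $(-\psi'/\psi'')'=c-1$. It follows that

$$\psi'(u)\propto(u+\tau)^{\sigma-1},\qquad \tau\ge0,\qquad 1-\sigma=\frac1{c-1}>0.$$

The condition $\psi(\infty)=\infty$ gives $\sigma\ge0$, and integrability at the origin excludes $\sigma=\tau=0$. So $\rho$ is generalized Gamma, and $p^{(8)}_\rho$ determines $\sigma$.

If $\sigma=0$, part (i) applies. If $\sigma>0$, then up to equivalence either $\psi(u)=\beta\{(1+u)^\sigma-1\}$ with $\beta>0$, or $\psi(u)=u^\sigma$, which we label $\beta=0$. With $V=\psi(Y)$, a unit exponential variable,

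$$p(2)=\mathbb E\Big[\frac{\kappa_2(Y)}{\kappa_1(Y)}\Big]=(1-\sigma)\,\mathbb E\Big[1-\Big(\frac\beta{\beta+V}\Big)^{1/\sigma}\Big].$$

This is strictly decreasing in $\beta\ge0$, so $\beta$ is determined as well.

(iii) We may take $\tau=1$. Let $d=\gamma+1$ and $z=u/(1+u)$. By (14), $\kappa_1=A(z)$ and $\kappa_2=B(z)$ for real polynomials $A$ and $B$ of degrees $d$ and $d+1$. Since $Dz=z(1-z)$, (3) gives

$$A(z)-B(z)=z(1-z)A'(z). \tag{15}$$

Let $\zeta_1,\dots,\zeta_d$ be the complex roots of $A(\zeta)=x_1$, and put

$$F(x_1,x_2)=\prod_{l=1}^d\{x_2-B(\zeta_l)\}.$$

By symmetry in the roots, $F$ is a real polynomial, and it is a relation of $\rho$. The roots are $O(|x_1|^{1/d})$ as $|x_1|\to\infty$. The coefficient of $x_2^j$ therefore has degree at most $(d-j)(d+1)/d\le2(d-j)$ in $x_1$. Thus $F$ has weight $2d$.

Suppose that $p^{(4d)}_{\bar\rho}=p^{(4d)}_\rho$. By theorem 2(ii), $F(\bar\kappa_1,\bar\kappa_2)\equiv0$. Choose an interval on which $\bar\kappa_1$ avoids the finitely many critical values of $A$. There the roots of $A(\zeta)=\bar\kappa_1(u)$ are simple and analytic in $u$. A product of analytic functions vanishes identically only if one factor does, so one root $\zeta(u)$ satisfies $B(\zeta)=\bar\kappa_2$. By (3) and (15),

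$$A'(\zeta)\,D\zeta=\bar\kappa_1-\bar\kappa_2=\zeta(1-\zeta)A'(\zeta).$$

Hence $D\zeta=\zeta(1-\zeta)$. As $\zeta$ is not constant, $\zeta=u/(u+c)$ for some complex $c\ne0$.

The rational function $A(u/(u+c))$ has its only pole at $-c$ and is real on an interval. So $c$ is real. It agrees on that interval with $\bar\kappa_1$, which is analytic on $(0,\infty)$, so $c>0$. Therefore $\bar\kappa_1(u)=\kappa_1(u/c)$ for all $u>0$, and $\bar\psi(u)=\psi(u/c)$.

(iv) Let $F(x_1,x_2)$ be a relation of $\rho$, of degree $k$ in $x_2$. We first show that it is a relation of at most $k$ equivalence classes in $\mathcal R$.

Suppose that there are $k+1$. Each of the corresponding functions $\lambda$ takes all sufficiently small positive values and has countably many critical values. Hence these measures have branches $g_0,\dots,g_k$, one each, defined on a common open interval $J$. For all but finitely many $x\in J$, the polynomial $F(x,\cdot)$ is non-zero. It has the roots $x-g_0(x),\dots,x-g_k(x)$, two of which must coincide. Some pair of branches therefore agrees at uncountably many points, which contradicts lemma 2.

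By theorem 2(ii), only finitely many classes share the partition law of $\rho$ at twice the weight of $F$. By proposition 1, each of them other than that of $\rho$ is excluded at some finite level. The NRMI is $n$-determined for any $n$ at least as large as all these levels.

Finally, if $\psi'$ is algebraic, then $\kappa_1$ and $\kappa_2$ are algebraic over $\mathbb R(u)$, and hence algebraically dependent. ∎

### A.6. Proofs for section 4

*Proof of proposition 3.* For $0<a<1$ choose a set $A$ with $\alpha_0(A)=a$. Then $\mathbb E[\tilde p(A)^n]=\mathbb E[a^{K_n}]$, because both sides are the probability that $X_1,\dots,X_n$ all fall in $A$ (see Pitman, 2018). So the laws of the $K_n$ determine the law of $\tilde p(A)$.

For $c>1$, let $\nu_c$ be the image of $e^{-\psi(u)}du/u$ under $u\mapsto\psi(cu)-\psi(u)$. Frullani's integral and the independence of $\tilde\mu(A)$ and $\tilde\mu(A^c)$ give

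$$\mathbb E\big[\log\{1+(c-1)\tilde p(A)\}\big]=\int_0^\infty\big\{e^{-\psi(u)}-e^{-a\psi(cu)-(1-a)\psi(u)}\big\}\frac{du}u=\int_0^\infty(1-e^{-av})\,\nu_c(dv).$$

Differentiating in $a$ gives the Laplace transform of $v\,\nu_c(dv)$ on $(0,1)$, which determines that measure. Hence $\bar\nu_c=\nu_c$ for all $c>1$.

Let $\nu$ be the image of $du/u$ under $\psi$, so that

$$\nu((v_1,v_2])=\log\psi^{-1}(v_2)-\log\psi^{-1}(v_1). \tag{16}$$

Condition (10) is equivalent to $\int_1^\infty e^{-v}\nu(dv)<\infty$. For a continuous function $\chi\ge0$ supported in $[v_1,v_2]\subset(0,\infty)$,

$$\int\chi\,d\nu_c=\int_0^\infty\chi\big(\psi(u)-\psi(u/c)\big)\,e^{-\psi(u/c)}\frac{du}u. \tag{17}$$

As $c\to\infty$, the integrand converges pointwise to $\chi(\psi(u))$. Fix $M>1$. On $\{u\le Mc\}$ the integrand is bounded and vanishes outside the compact set $\{v_1\le\psi(u)\le v_2+\psi(M)\}$. The range $u>Mc$ contributes at most $\sup\chi\cdot\int_M^\infty e^{-\psi(u)}du/u$. Letting first $c$ and then $M$ tend to infinity, and using (10), we obtain

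$$\int\chi\,d\nu_c\longrightarrow\int\chi\,d\nu.$$

For $\bar\rho$, Fatou's lemma in (17) gives $\int\chi\,d\bar\nu\le\liminf_c\int\chi\,d\bar\nu_c=\int\chi\,d\nu$. Thus $\bar\nu\le\nu$, so $\bar\rho$ also satisfies (10). The same limit then holds for $\bar\rho$, and $\bar\nu=\nu$. By (16), $\bar\psi^{-1}$ is a constant multiple of $\psi^{-1}$. ∎

*Proof of proposition 4.* Let $\tilde p_1,\tilde p_2,\dots$ be the weights of an NRMI. By Mecke's formula for the Poisson process of jumps and the definition of $Y$,

$$\mathbb E\Big[\sum_i\frac{c\,\tilde p_i}{1+(c-1)\tilde p_i}\Big]=\int_0^\infty\mathbb E\Big[\frac{cs}{T+cs}\Big]\rho(ds)=\mathbb E[\psi(cY)],\qquad c>0.$$

For $|1-c|<1$ the left side equals $c\sum_{n\ge0}(1-c)^n\,\mathbb E[\tilde p(\{X_1\})^n]$. Hence the function $c\mapsto\mathbb E[\psi(cY)]$ determines the structural distribution. For the stable exponent $u^\sigma$ this function is $c^\sigma$. It remains to obtain the same function from a measure of the form (11).

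Put $z=\sigma+i\omega$ and $\xi=\omega/\sigma$. In the rest of this proof a bar denotes complex conjugation. For complex $b$ with $|b|\le1/4$, let

$$\psi_b(u)=u^\sigma+bu^z+\bar b\,u^{\bar z},\qquad I(b)=\sigma\int_0^\infty u^{z-1}e^{-\psi_b(u)}\,du.$$

Substitute $x=u^\sigma$ and expand the exponential to first order:

$$I(b)=\int_0^\infty x^{i\xi}e^{-x}\exp\{-x(bx^{i\xi}+\bar bx^{-i\xi})\}\,dx=\Gamma(1+i\xi)-\bar b-b\,\Gamma(2+2i\xi)+R(b).$$

The bound $|e^{-y}-1+y|\le y^2e^{|y|}/2$ gives

$$|R(b)|\le\frac{4|b|^2}{(1-2|b|)^3}\le32|b|^2.$$

Let $\delta=|\Gamma(1+i\xi)|>0$. Both $\delta$ and $|\Gamma(2+2i\xi)|$ tend to zero as $\omega\to\infty$. For large $\omega$ and $|b|\le2\delta$,

$$\big|b+\overline{I(b)}\big|\le\delta+2\delta\,|\Gamma(2+2i\xi)|+128\delta^2\le2\delta.$$

By Brouwer's theorem, the map $b\mapsto b+\overline{I(b)}$ has a fixed point in the disc $|b|\le2\delta$. At this point $I(b)=0$, and $b\ne0$ because $I(0)\ne0$.

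Since $u^z=\{z/\Gamma(1-z)\}\int_0^\infty(1-e^{-us})s^{-1-z}ds$, the function $\psi_b$ is the exponent of (11) for a suitable $\varphi$ and

$$\varepsilon=\frac{2\,|bz|\,\Gamma(1-\sigma)}{\sigma\,|\Gamma(1-z)|}>0.$$

Stirling's formula gives

$$\varepsilon\le\exp\Big\{-\frac{\pi\omega}2\Big(\frac1\sigma-1\Big)+O(\log\omega)\Big\}.$$

As $\sigma<1$, we have $\varepsilon<1$ for large $\omega$, and then (11) belongs to $\mathcal R$.

For this NRMI, $\mathbb E[Y^z]=zI(b)/\sigma=0$. Therefore $\mathbb E[\psi_b(cY)]=c^\sigma\,\mathbb E[Y^\sigma]$. At $c=1$ the left side equals one, so $\mathbb E[\psi_b(cY)]=c^\sigma$, as required.

The value of $\mathbb E[K_n]$ follows from $\mathbb E[K_n]=\sum_{j=0}^{n-1}\mathbb E[\{1-\tilde p(\{X_1\})\}^j]$. Rescaling changes neither $\varepsilon$ nor $\omega$. By proposition 1, these priors therefore differ from one another and from the normalized stable process. ∎
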